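\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Infinite Smoothness Does Not Remove the Dimension\\ from Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For losses whose derivatives of all orders are bounded by one, \citet{LN22} bounded the generalization error of any
learning algorithm in terms of a Wasserstein distance and the number $d$ of parameters. They asked whether the
dependence on $d$ can be removed. We show that it cannot, by any method: a power of $d$ is necessary. Moreover, for
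every $K$, competing with parameters of norm $R$ under such a loss can require $R^K$ samples from every algorithm, in a
dimension that is polynomial in $R$. The proof packs $m$ arbitrary unit vectors into one unit vector, from which each of
them is recovered exactly by a polynomial map between unit balls of degree $O(\log m)$. The dimension grows only by a
factor depending on $m$, so the packing can be iterated. The construction also shows that no fixed power of $\log d$ can
replace $\sqrt{\log d}$ in a matrix Khintchine inequality for tensors of all orders.
\end{abstract}

\section{Introduction}
A learning algorithm receives a sample $S_n=(Z_1,\dots,Z_n)$ of independent draws from a distribution $\mu$ on a space
$\mathcal Z$, and returns a possibly random parameter $W_n\in\R^d$. Given a loss $\ell:\R^d\times\mathcal Z\to\R_+$ and a
fresh draw $Z'\sim\mu$, its \emph{generalization error} is the training error minus the test error,
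\[
 \gen(W_n,S_n)=\frac1n\sum_{t=1}^n\ell(W_n,Z_t)-\E\bigl[\ell(W_n,Z')\mid W_n\bigr].
\]

Extending the mutual information bounds of \citet{RZ16} and \citet{XR17}, \citet{LN22} showed that every strongly convex
measure of the dependence between $S_n$ and $W_n$ controls this quantity. One of their main applications concerns
\emph{infinitely smooth} losses, for which every derivative of $\ell(\cdot,z)$ is bounded by the same constant, here
normalized to one. For these losses they proved
\begin{equation}\label{eq:LN}
 \bigl|\E[\gen(W_n,S_n)]\bigr|\le\sqrt{\frac{\kappa\;\E\bigl[\mathbb W_2^2(P_{W_n|S_n},P_{W_n})\bigr]}{n}}
\end{equation}
with $\kappa=O(d)$, where $\mathbb W_2$ is the Wasserstein-2 distance (see also \citealp{LN23}). Neither the smoothness
assumption nor the distance refers to the dimension, and for neural networks the size of the weights can take the place
of their number \citep{Bar98}. Lugosi and Neu therefore asked, in their Section~4.3, whether $d$ can be removed
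from~\eqref{eq:LN}. A positive answer would have given a very general account of learning with many parameters: any
sufficiently smooth model, convex or not, would generalize as long as its parameters do not move far.

This paper gives a negative answer. We prove the following statements, the first three for infinitely smooth losses.
\begin{itemize}
 \item Inequality~\eqref{eq:LN} requires $\kappa\ge d^{c}$ for an absolute constant $c>0$ and all large $d$. The example
 is an empirical risk minimizer that really overfits, so no other dependence measure can certify a better bound for it.
 \item For every $K$, there are problems in dimension $\mathrm{poly}(R)$ in which a parameter of norm at most $R$ has zero
 loss, but every algorithm needs $R^K$ samples. Thus no sample complexity bound of the form
 $\mathrm{poly}(R)\,d^{o(1)}$ holds.
 \item On the unit ball, the dependence on $d$ is larger than every power of $\log d$.
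 \item For every $K$, the type-2 constant of the injective norm on tensors of some fixed order is at least $(\log d)^K$.
\end{itemize}
Our exponent $c=10^{-5}$ is far from the upper bound $1$, and we do not determine the optimal one. For the particular
argument of \citet{LN22}, which goes through Gaussian smoothing, we show that the factor $d$ cannot be improved at all.

Dimension-dependent lower bounds are known for rougher losses. The example of \citet{SSSS10}, which can be written with
quadratic functions, forces a factor $\log d$. \citet{Fel16} obtained a factor $d$, also for losses with Lipschitz
gradients, by placing bumps with disjoint supports on an exponentially large packing. Such bumps are unavailable here:
an infinitely smooth function is entire, so it cannot vanish on an open set unless it vanishes everywhere.
\citet{HRT23} and \citet{Liv23} proved that particular information-theoretic bounds fail on convex problems. Those
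problems are learnable at a dimension-free rate, whereas ours are not.

Through Taylor expansion, the question is tied to the concentration of random tensors. For quadratic forms the cost of
the dimension is only $\sqrt{\log d}$ \citep{TJ74}. For tensors of order $r$, \citet{BGJLR24} and \citet{Ade25} bound it
by roughly $d^{1/2-1/(2r)}$, and it is conjectured to be polylogarithmic for each fixed $r$ \citep[Conjecture~16]{BDLNR26}.
On the negative side, \citet{BNR12} used locally decodable codes to show that certain triple tensor products of $\ell_p$
spaces have no finite cotype, and this was recently proved for three Hilbert spaces \citep{Cot26}. These works are the
closest to ours. We know of no published lower bound for~\eqref{eq:LN} beyond a power of $\log d$.

Our proof builds a code whose decoders are polynomials bounded on the Euclidean ball. Several ingredients are borrowed.
Tensor products are compressed along a binary tree of random sketches as in \citet{AKK20}. A factor is recovered by
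applying the adjoint of the sketch, as in \citet{Pla95}, using the siblings along a path as in a hash tree
\citep{Mer87}. We use the cubic polynomial of amplitude amplification \citep{BHMT02}, and the recursion follows the
pattern of \citet{KO97}. The new step is to store the trees of \emph{all} words over the input vectors. This lets every
decoder use the same $\log_2 m+1$ stored vectors while remaining bounded on the whole ball.

\section{Preliminaries}
We write $[m]=\{1,\dots,m\}$, $|x|$ for the Euclidean norm, and $|X|_F$ and $\norm X$ for the Frobenius and operator norms
of a matrix. Let $\F_d$ be the class of infinitely differentiable $f:\R^d\to\R$ such that
\[
 \bigl|D^jf(w)[u_1,\dots,u_j]\bigr|\le1\qquad\text{for all }j\ge0,\ w\in\R^d\text{ and unit vectors }u_1,\dots,u_j .
\]
A loss is \emph{infinitely smooth} if $\ell(\cdot,z)\in\F_d$ for all $z$. This is the assumption of \citet{LN22} with
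$\beta=1$. We denote by $\kappa(d)$ the smallest $\kappa$ for which~\eqref{eq:LN} holds for all such losses on $\R^d$, all
$\mu$ and $n$, and all algorithms.

An \emph{$(m,q,d,k)$-code} is a family of polynomial maps $D_1,\dots,D_m:\R^d\to\R^q$ of degree at most $k$ such that
\begin{enumerate}
 \item[(i)] $|D_j(x)|\le1$ whenever $|x|\le1$, and
 \item[(ii)] for all unit vectors $v_1,\dots,v_m\in\R^q$ there is a unit vector $x\in\R^d$ with $D_j(x)=v_j$ for all $j$.
\end{enumerate}
Nothing is assumed about the way $x$ depends on the $v_j$. For $q=1$ the unit vectors are $\pm1$, and a code is a family
of polynomials bounded by one that attain every sign pattern. The dimension $d$ can always be increased by adding unused
coordinates.

Codes can be composed. If $(D_j)$ is an $(m,q,d,k)$-code and $(D'_{j'})$ is an $(m',d,d',k')$-code, then
$(D_j\circ D'_{j'})$ is an $(mm',q,d',kk')$-code. To encode $(v_{j,j'})$, first encode $(v_{j,j'})_{j}$ as a unit vector of
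$\R^d$ for each $j'$, and then encode these $m'$ vectors.

We need two lemmas that follow from classical results. The first is the restricted isometry property for matrices of low
rank \citep{RFP10,CP11}. The second turns bounded polynomials into infinitely smooth functions. The proofs are in
Appendices~\ref{app:sketch} and~\ref{app:smooth}.

\begin{lemma}\label{lem:sketch}
Let $\varepsilon\in(0,1)$ and let $\rho,q,q'$ be positive integers with $q'\ge17\rho q/\varepsilon^2$. There is a linear
map $B:\R^{q\times q}\to\R^{q'}$ such that $(1-\varepsilon)|X|_F\le|B(X)|\le|X|_F$ for all $X$ of rank at most $\rho$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $\Phi(w)=\frac{\sin|w|}{|w|}\,w$, with $\Phi(0)=0$. If $p:\R^d\to\R$ is a polynomial of degree at most $k$, where
$k\ge 1$, and $|p|\le1$ on the unit ball, then $w\mapsto p(\Phi(w/k))$ belongs to $\F_d$.
\end{lemma}

\section{Main result and proof}
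In the following theorem, $N$ is the number of samples that the problem requires and $R$ is the norm of the parameters.
Each increment of $b$ multiplies $N$ by $2^T$, but multiplies $R$ only by $3T+3$.

\begin{theorem}\label{thm:main}
Let $T\ge10$ and $b\ge1$ be integers, and let
\[
 m=2^T,\qquad N=m^b,\qquad R=\tfrac\pi2(3T+3)^b,\qquad d\ge m^{2mb}.
\]
There are a finite set $\mathcal Z$ and an infinitely smooth loss $\ell:\R^d\times\mathcal Z\to[0,1]$ with the following
properties.
\begin{enumerate}
 \item[(a)] For some $\mu$, there is a deterministic empirical risk minimizer with $|W_n|=R$ such that, for all $n$,
 \[
  \bigl|\E[\gen(W_n,S_n)]\bigr|\ge\frac14\min\Bigl\{1,\sqrt{N/n}\Bigr\}.
 \]
 \item[(b)] For every $n\le N/2$ and every algorithm, there is a $\mu$ under which some parameter of norm $R$ has test
 error zero, while the expected test error of the algorithm is at least $1/4$.
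\end{enumerate}
\end{theorem}

We obtain this theorem by composing the following code with itself $b$ times.

\begin{theorem}\label{thm:code}
For $m=2^T$ with $T\ge10$ and every $q\ge1$, there is an $(m,\,q,\,m^{2m}q,\,3T+3)$-code.
\end{theorem}

Two simple encodings explain the difficulty. The concatenation $u=m^{-1/2}(v_1,\dots,v_m)$ has small dimension, but it
shrinks each $v_j$ by a factor $\sqrt m$, and undoing this with a bounded polynomial takes degree of order $\sqrt m$. That
gives $N\approx R^2$, which is what a dimension-free bound would predict. The tensor power $u^{\otimes m}$ has a constant
fraction of its mass on products that contain $v_j$, but its dimension $(mq)^m$ is too large for iteration. We compress
these products by repeated squaring and sketching, and keep the intermediate results in order to undo the compression.

This recovers $v_j$ only approximately, and errors would accumulate under composition. The next lemma removes them.

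\begin{lemma}\label{lem:exact}
Let $E_1,\dots,E_p$ be Euclidean spaces, and let $M_1,\dots,M_m:E_1\times\dots\times E_p\to\R^q$ be multilinear maps with
$|M_j(y_1,\dots,y_p)|\le\prod_s|y_s|$. Let $\gamma\ge0.63$. Suppose that for all unit vectors $v_1,\dots,v_m\in\R^q$ there
are unit vectors $y_s\in E_s$ such that, for every $j$,
\[
 M_j(y_1,\dots,y_p)=\gamma(v_j+\xi_j)\qquad\text{with}\qquad|\xi_j|^2\le\frac1{125mp}.
\]
Then there is an $(m,q,d,3p)$-code with $d=\sum_s\dim E_s+mq+1$.
\end{lemma}

\begin{proof}
Write $x\in\R^d$ as $(x_1,\dots,x_p,e_1,\dots,e_m,\tau)$ with $x_s\in E_s$, $e_j\in\R^q$ and $\tau\in\R$. Define
\[
 F_j(x)=\tfrac9{10}\,p^{p/2}M_j(x_1,\dots,x_p)+\tfrac1{10}\,e_j,
 \qquad D_j(x)=\bigl(3-4|F_j(x)|^2\bigr)F_j(x).
\]
The degree of $D_j$ is at most $3p$. If $|x|\le1$, the inequality of arithmetic and geometric means gives
$\prod_s|x_s|\le p^{-p/2}$, so $|F_j(x)|\le1$. Since $|3u-4u^3|\le1$ for $u\in[0,1]$, property~(i) follows.

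For property~(ii), let $\alpha\in(0,1)$ satisfy $\alpha^p=5/(9\gamma)$, and take $x_s=\alpha y_s/\sqrt p$ and $e_j=-5\xi_j$.
Then $F_j(x)=v_j/2$, and hence $D_j(x)=v_j$. Since $\alpha^{2p}\le4/5$, we have
\[
 1-\alpha^2\ge\frac{1-\alpha^{2p}}p\ge\frac1{5p}\ge\sum_{j=1}^m|e_j|^2 ,
\]
so $\tau$ can be chosen to make $|x|=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Set $\varepsilon=m^{-3}$ and $q_t=m^{7t}q$ for $0\le t\le T$. For each $t<T$, Lemma~\ref{lem:sketch} with $\rho=1$ provides
a linear map $B_t:\R^{q_t\times q_t}\to\R^{q_{t+1}}$ such that
\begin{equation}\label{eq:sketch}
 (1-\varepsilon)|u||z|\le|B_t(uz^\top)|\le|u||z|\qquad\text{for all }u,z\in\R^{q_t}.
\end{equation}

\emph{Step 1: paths in the tree.}
Fix a position $i\in[m]$. Let $\{i\}=A_0\subset A_1\subset\dots\subset A_T=[m]$ be the dyadic intervals containing it, so
that $A_t$ has $2^t$ elements. Given $z_t\in\R^{q_t}$ for $0\le t<T$ and $\phi_0\in\R^q$, put
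\begin{equation}\label{eq:path}
 \phi_{t+1}=\begin{cases}
 B_t(\phi_tz_t^\top)&\text{if $A_t$ is the left half of $A_{t+1}$,}\\
 B_t(z_t\phi_t^\top)&\text{otherwise.}
 \end{cases}
\end{equation}
Let $U_i(z_0,\dots,z_{T-1})$ be the matrix of the linear map $\phi_0\mapsto\phi_T$. It is linear in each $z_t$, and
by~\eqref{eq:sketch},
\begin{equation}\label{eq:Unorm}
 \norm{U_i(z_0,\dots,z_{T-1})}\le\prod_{t<T}|z_t|.
\end{equation}

Let $\J_t=[m]^{2^t}$ be the set of words of length $2^t$ over the alphabet $[m]$. For $J\in\J_T$, denote by
$J^{i,t}\in\J_t$ the subword occupying the positions $A_{t+1}\setminus A_t$. These intervals partition
$[m]\setminus\{i\}$, so $J$ is determined by its letter $J_i$ and the subwords $J^{i,0},\dots,J^{i,T-1}$.

\emph{Step 2: the decoding maps.}
For $0\le t\le T$, let $E_t$ be the space of functions $y:\J_t\to\R^{q_t}$, with $|y|^2=\sum_J|y(J)|^2$. Let
$\mathcal K_{j,i}\subset\J_T$ be the set of words in which the letter $j$ occurs for the first time at position $i$. Define
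the multilinear maps
\begin{equation}\label{eq:M}
 M_j(y_0,\dots,y_T)=\frac1{\sqrt m}\sum_{i=1}^m\ \sum_{J\in\mathcal K_{j,i}}
 U_i\bigl(y_0(J^{i,0}),\dots,y_{T-1}(J^{i,T-1})\bigr)^\top y_T(J).
\end{equation}
For fixed $i$ and $j$, distinct words in $\mathcal K_{j,i}$ have distinct tuples of subwords. Therefore
\[
 \sum_{J\in\mathcal K_{j,i}}\ \prod_{t<T}|y_t(J^{i,t})|^2\le\prod_{t<T}|y_t|^2 .
\]
We now use~\eqref{eq:Unorm} and apply the Cauchy--Schwarz inequality, first over $J$ and then over $i$:
\[
 |M_j(y_0,\dots,y_T)|
 \le\Bigl(\prod_{t<T}|y_t|\Bigr)\frac1{\sqrt m}\sum_{i=1}^m\Bigl(\sum_{J\in\mathcal K_{j,i}}|y_T(J)|^2\Bigr)^{1/2}
 \le\prod_{t\le T}|y_t|.
\]
The last inequality holds because the sets $\mathcal K_{j,1},\dots,\mathcal K_{j,m}$ are disjoint.

\emph{Step 3: the encoding.}
Given unit vectors $v_1,\dots,v_m$, assign a unit vector $\psi_J\in\R^{q_t}$ to every word $J\in\J_t$ as follows. For a
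single letter let $\psi_j=v_j$, and for the concatenation of $J,J'\in\J_t$ let
\[
 \psi_{JJ'}=\frac{B_t(\psi_J\psi_{J'}^\top)}{|B_t(\psi_J\psi_{J'}^\top)|}.
\]
Define $y_t\in E_t$ by $y_t(J)=m^{-2^t/2}\psi_J$. Each $y_t$ is a unit vector.

Fix $J\in\mathcal K_{j,i}$, and let $V_{j,J}=U_i(\psi_{J^{i,0}},\dots,\psi_{J^{i,T-1}})$, a matrix of norm at most one. Run
the recursion~\eqref{eq:path} with these arguments from $\phi_0=v_j$. By induction and~\eqref{eq:sketch}, $\phi_t$ is the
vector assigned to the subword of $J$ on $A_t$, multiplied by a number in $[(1-\varepsilon)^t,1]$. Thus
$V_{j,J}v_j=\lambda\psi_J$ with $\lambda\ge1-T\varepsilon$, and so
\begin{equation}\label{eq:error}
 |V_{j,J}^\top\psi_J-v_j|^2\le2-2\langle\psi_J,V_{j,J}v_j\rangle\le2T\varepsilon .
\end{equation}

The scalar factors in~\eqref{eq:M} multiply to $m^{-1/2}\prod_{t\le T}m^{-2^t/2}=m^{-m}$. Hence
\[
 M_j(y_0,\dots,y_T)=m^{-m}\sum_{J\in\J_T:\ J\text{ contains }j}V_{j,J}^\top\psi_J .
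\]
There are $m^m$ words in $\J_T$, and the fraction that contain $j$ is $\gamma=1-(1-1/m)^m\ge1-1/e>0.63$.
Averaging~\eqref{eq:error} over these words gives $M_j(y_0,\dots,y_T)=\gamma(v_j+\xi_j)$ with
\[
 |\xi_j|^2\le\frac{2T}{m^3}\le\frac1{125m(T+1)},
\]
where we used $250T(T+1)\le4^T$ for $T\ge10$. Lemma~\ref{lem:exact} with $p=T+1$ now yields a code of degree at most $3T+3$
in dimension
\[
 \sum_{t=0}^Tm^{2^t}q_t+mq+1\le(T+3)\,m^{m+7T}q\le m^{2m}q. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compose $b$ of the codes from Theorem~\ref{thm:code}, starting from $q=1$. With $k=(3T+3)^b$, this gives an
$(N,1,d,k)$-code $p_1,\dots,p_N$. For $a\in\{\pm1\}^N$, let $x_a$ be a unit vector with $p_i(x_a)=a_i$ for all $i$. By
Lemma~\ref{lem:smooth}, the functions $f_i(w)=p_i(\Phi(w/k))$ belong to $\F_d$. The point $w_a=Rx_a$ satisfies
$\Phi(w_a/k)=x_a$, so $f_i(w_a)=a_i$. Take $\mathcal Z=[N]\times\{\pm1\}$ and the infinitely smooth loss
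\begin{equation}\label{eq:loss}
 \ell\bigl(w,(i,y)\bigr)=\frac{1-yf_i(w)}2 .
\end{equation}

For (a), let $\mu$ be uniform, so that every $w$ has test error $1/2$. Write $Z_t=(I_t,Y_t)$ and $X_i=\sum_{t:I_t=i}Y_t$.
The training error of $w$ is $\frac12-\frac1{2n}\sum_iX_if_i(w)$. Since $|f_i|\le1$, it is minimized by $W_n=w_a$ with
$a_i=\mathrm{sign}(X_i)$, where $\mathrm{sign}(0)=1$. With $\theta=n/N$ we have $\E X_i^2=\theta$ and
$\E X_i^4\le\theta+3\theta^2$. H\"older's inequality gives $\E|X_i|\ge(\E X_i^2)^{3/2}(\E X_i^4)^{-1/2}$, and therefore
\[
 \bigl|\E[\gen(W_n,S_n)]\bigr|=\frac N{2n}\,\E|X_1|\ge\frac1{2\sqrt{1+3\theta}}\ge\frac14\min\{1,\theta^{-1/2}\}.
\]

For (b), let $\mu_a$ be the law of $(I,a_I)$ with $I$ uniform on $[N]$. Under $\mu_a$, the test error of $w_a$ is zero.
Draw $a$ uniformly. With probability at least $1-n/N\ge1/2$, the test index $I$ does not occur in the sample. On this event
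$a_I$ is a uniform sign independent of $(W_n,I)$, so the conditional expected loss is $1/2$. The expected test error,
averaged over $a$, is thus at least $1/4$, and the same bound holds for some $a$.
\end{proof}

\section{Applications}
We first draw the consequences for the bound~\eqref{eq:LN} and for learnability. We then turn to parameters in the unit
ball and to tensors of fixed order, and finally to the smoothing argument behind~\eqref{eq:LN}.

\subsection{Wasserstein bounds and other dependence measures}
\begin{corollary}\label{cor:kappa}
For all sufficiently large $d$, we have $\kappa(d)\ge d^{c}$ with $c=10^{-5}$.
\end{corollary}

\begin{proof}
Take $T=12$, so that $m=4096\ge2\cdot39^2=2(3T+3)^2$ and $m^{2m}=2^{98304}$. Let $b=\lfloor\log_2d/98304\rfloor$, and
consider the algorithm of Theorem~\ref{thm:main}(a) with $n\ge N$. If $W_n'$ is an independent copy of $W_n$, then
$\E[\mathbb W_2^2(P_{W_n|S_n},P_{W_n})]=\E|W_n-W_n'|^2\le2R^2$. Hence
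\[
 \kappa(d)\ge\frac N{32R^2}\ge\frac{2^b}{8\pi^2}\ge\frac{d^{1/98304}}{16\pi^2}. \qedhere
\]
\end{proof}

The same example constrains every bound in the framework of \citet{LN22}. Their Theorem~1 bounds the expected
generalization error by $\sqrt{4HV/(\alpha n)}$. Here $H$ is the value of a dependence measure that is $\alpha$-strongly
convex in some norm, and $V$ is the mean squared dual norm of the centered loss. In our example, $HV/\alpha\ge N/64$ for all
$n\ge N$. This holds even if the measure and the norm are chosen with knowledge of $\ell$, $\mu$ and the algorithm.

\subsection{Sample complexity}
One might hope to trade the factor $d^c$ for a higher power of the radius, or to avoid it with a better algorithm. Neither
is possible.

\begin{corollary}\label{cor:sample}
For every $K\ge1$ there is a constant $C_K$ such that the following holds for all sufficiently large $R$ and all
$d\ge R^{C_K}$. For some infinitely smooth loss on $\R^d$, every algorithm that uses $n\le R^K$ samples has expected test
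error at least $1/4$ under some distribution for which a parameter of norm at most $R$ has test error zero.
\end{corollary}

\begin{proof}
Fix $T\ge10$ such that $m=2^T\ge k_0^{2K}$, where $k_0=3T+3$. Let $b$ be the largest integer with $\frac\pi2k_0^b\le R$.
Then $m^b\ge(2R/(\pi k_0))^{2K}\ge2R^K$ for large $R$. Also $b\le\log_2R$, so $m^{2mb}\le R^{C_K}$ with $C_K=2mT$. Now apply
Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{The unit ball and tensors of fixed order}
So far the degree, and with it the radius, has grown with $d$. The degree can be held constant by merging the vectors
$y_0,\dots,y_{T-1}$ into a bounded number of tensor products. This variant is proved in Appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
Let $b\ge1$ be an integer, $s=\lceil b\log_2(5b)\rceil$ and $r=(3s+3)^b$. For all sufficiently large $d$, there is an
$(N,1,d,r)$-code with $N\ge2^{-b}(\log d)^{b/2}$.
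\end{theorem}

\begin{corollary}\label{cor:unit}
For every $K$ and all sufficiently large $d$, there are an infinitely smooth loss on $\R^d$, a distribution, and an
algorithm with $|W_n|=1$ such that $|\E[\gen(W_n,S_n)]|\ge\sqrt{(\log d)^K/n}$ for all sufficiently large $n$.
\end{corollary}

\begin{proof}
Take the code $(p_i)$ of Theorem~\ref{thm:fixed} with $b>2K$. There is a $c_r>0$, depending only on $r$, such that
$|c_rp_i(x/\sin(1/r))|\le1$ for $|x|\le1$. To see this, restrict $p_i$ to a line through the origin and use the equivalence
of norms on univariate polynomials of degree at most $r$. Lemma~\ref{lem:smooth}, applied to these rescaled polynomials,
gives $f_i\in\F_d$ with $f_i(x_a)=c_ra_i$. With the loss~\eqref{eq:loss} and the output $x_a$ in place of $w_a$, the proof
of Theorem~\ref{thm:main}(a) gives the lower bound $\frac{c_r}4\sqrt{N/n}$ for $n\ge N$.
\end{proof}

For a tensor $A\in(\R^d)^{\otimes r}$, let $\norm A$ be its injective norm, the maximum of
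$\langle A,u_1\otimes\dots\otimes u_r\rangle$ over unit vectors. Following \citet{BGJLR24}, let $\mathcal C_r(d)$ be the
smallest constant such that
\[
 \E\Bigl\|\sum_i\epsilon_iA_i\Bigr\|^2\le\mathcal C_r(d)^2\sum_i\norm{A_i}^2
\]
for all finite families of such tensors, where the $\epsilon_i$ are independent uniform signs. The constant
$\mathcal C_2(d)$ is of order $\sqrt{\log d}$. The next result shows that no single power of $\log d$ works for all orders,
whatever $r$-dependent constant is allowed. It also excludes every bound that is polynomial in $r$ and $\log d$.

\begin{corollary}\label{cor:tensor}
Let $K\ge2$. There is an order $r\le K^{O(K)}$ such that $\mathcal C_r(d)\ge(\log d)^K$ for all large $d$. There are also
infinitely many $r$ such that $\mathcal C_r(d)\ge r^K/2$ for all $d\ge r^{C_K}$.
\end{corollary}

\begin{proof}
We claim that an $(N,1,d,r)$-code with $r\ge2$ implies $\mathcal C_r(d)\ge\sqrt N/2$. The even and odd parts of $p_i$ are
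bounded by one on the unit sphere. After their monomials are multiplied by suitable powers of $|x|^2$, they become
homogeneous polynomials, one of degree $r$ and one of degree $r-1$. Let $A_i$ and $A_i'$ be the corresponding symmetric
tensors. The norm of a symmetric multilinear form on a Euclidean space is the maximum of its absolute value on the diagonal
\citep{Ban38}, so $\norm{A_i}\le1$ and $\norm{A_i'}\le1$. For a fixed unit vector $u$ and every sign vector $a$,
\[
 N=\sum_ia_ip_i(x_a)\le\Bigl\|\sum_ia_iA_i\Bigr\|+\Bigl\|\sum_ia_iA_i'\otimes u\Bigr\|.
\]
Averaging over $a$ gives $N\le2\,\mathcal C_r(d)\sqrt N$, as claimed. The first statement follows from
Theorem~\ref{thm:fixed} with $b=\lceil4K\rceil+1$. The second follows from the codes in the proof of
Theorem~\ref{thm:main}, with $T$ as in Corollary~\ref{cor:sample} and $r=(3T+3)^b$.
\end{proof}

\subsection{Smoothed relative entropy}
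Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. The proof of~\eqref{eq:LN} in \citet{LN22} uses the dual
$\norm f_{\sigma,*}$ of the smoothed total variation norm. This is the smallest $M$ such that
$|\int f\,\mathrm d\nu|\le M\norm{\varphi_\sigma*\nu}_{L^1}$ for all finite signed measures $\nu$ of total mass zero. Up to an
absolute constant, their argument gives $\kappa=\sup_{f\in\F_d}\norm f_{\sigma,*}^2/\sigma^2$ for any choice of $\sigma$.
In their Section~5, they conjectured that the dual norm can be bounded without infinite differentiability, and with a
better dependence on $d$. The following result, proved in Appendix~\ref{app:dual}, shows that the first is impossible and
that no estimate of the dual norm can give $\kappa=o(d)$.

\begin{proposition}\label{prop:dual}
Let $\sigma>0$. Every bounded measurable $f$ with $\norm f_{\sigma,*}<\infty$ is real analytic. The function
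$f(w)=\cos|w|$ belongs to $\F_d$ and satisfies $\norm f_{\sigma,*}^2\ge\sigma^2d/4$.
\end{proposition}

\section{Conclusion}
Bounds on all derivatives of the loss and on the norm of the parameters do not suffice for a dimension-free guarantee.
Several questions remain.

\paragraph{The exponent.}
The optimal constant in~\eqref{eq:LN} lies between $d^{c}$ and $O(d)$. Our $c$ is small because each stage stores all
$m^m$ words in order to gain a factor $m$. Codes with dimension $m^{1+o(1)}q$ and degree $m^{o(1)}$, uniformly in $q$, would
give $\kappa(d)=d^{1-o(1)}$ by the same proof. We do not know whether they exist.

\paragraph{Polynomial losses of fixed degree.}
Corollary~\ref{cor:tensor} does not refute the conjecture that $\mathcal C_r(d)$ is polylogarithmic for each fixed $r$. It
shows that the power of the logarithm would have to be at least of order $\log r/\log\log r$.

\paragraph{Structured losses and specific algorithms.}
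Our losses are built from random sketches and are not meant to resemble practical models. They show that a dimension-free
theory must use more about a model than the sizes of its derivatives. They do not decide whether the dimension can be
removed from bounds on the generalization error of a particular algorithm, such as the bound of \citet{LN22} for stochastic
gradient descent.

\appendix
\section{Omitted proofs}

\subsection{The proof of Lemma~\ref{lem:sketch}}\label{app:sketch}
We use the following inequalities of \citet{Gor88}. Let $\Omega$ be a compact subset of the unit sphere of $\R^D$. Let
$G\in\R^{q'\times D}$, $g\in\R^D$ and $g'\in\R^{q'}$ have independent standard Gaussian entries. With
$\omega=\E\max_{x\in\Omega}\langle g,x\rangle$ and $\lambda=\E|g'|\ge\sqrt{q'-1}$, one has
\[
 \E\min_{x\in\Omega}|Gx|\ge\lambda-\omega,\qquad\E\max_{x\in\Omega}|Gx|\le\lambda+\omega .
\]
Let $\Omega$ be the set of $q\times q$ matrices of rank at most $\rho$ and Frobenius norm one. These matrices have nuclear
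norm at most $\sqrt\rho$, and a standard Gaussian $q\times q$ matrix has expected operator norm at most $2\sqrt q$. Thus
$0<\omega\le2\sqrt{\rho q}$, and the assumption on $q'$ gives $\varepsilon\lambda\ge4\sqrt{\rho q}\ge2\omega$. It follows that
\[
 \E\Bigl[\min_{\Omega}|Gx|-(1-\varepsilon)\max_{\Omega}|Gx|\Bigr]\ge\varepsilon\lambda-(2-\varepsilon)\omega>0 .
\]
Choose $G$ for which the expression in brackets is positive, and set $B=G/\max_\Omega|Gx|$. \qed

\subsection{The proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
The function $\sin\zeta/\zeta$ is an entire function of $\zeta^2$, and its modulus is at most $e^{|\zeta|}$. Hence $\Phi$
extends to an entire map on $\mathbb C^d$, with $\zeta^2=\sum_iw_i^2$ in place of $|w|^2$, and $f(w)=p(\Phi(w/k))$ is
entire. Since $\Phi$ maps $\R^d$ into the unit ball, $|f|\le1$ on $\R^d$.

Fix $w\in\R^d$ and a unit vector $u\in\R^d$, and let $g(t)=f(w+tu)$ for $t\in\mathbb C$. Since
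$|\sum_i(w_i+tu_i)^2|\le(|w|+|t|)^2$, we have
\[
 \Bigl|\Phi\Bigl(\frac{w+tu}k\Bigr)\Bigr|\le\frac{|w|+|t|}k\,e^{(|w|+|t|)/k}.
\]
Therefore $|g(t)|\le C(1+|t|)^ke^{|t|}$ for a constant $C$ independent of $t$, so $g$ has exponential type at most one.
Bernstein's inequality \citep[Chapter~11]{Boa54} states that if an entire function of exponential type at most one is
bounded by one on $\R$, then so are all its derivatives. Thus $|D^jf(w)[u,\dots,u]|\le1$ for all $j$. The form $D^jf(w)$ is
symmetric, so the theorem of \citet{Ban38} quoted in the proof of Corollary~\ref{cor:tensor} extends this bound to
arbitrary unit vectors $u_1,\dots,u_j$. \qed

\subsection{The proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
Fix $b$ and $s$ as in the statement. We first show that, for $m=2^T$ with $T\ge\max\{10,s\}$ and every $q\ge1$, there is an
$(m,q,d',3s+3)$-code with
\begin{equation}\label{eq:stage}
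 \log d'\le m^{1/b}\log q+C_b\,m\log m,
\end{equation}
where $C_b$ depends only on $b$. We keep the notation of the proof of Theorem~\ref{thm:code}, but change the dimensions to
\[
 q_0=q,\qquad q_{t+1}=m^7\rho_tq_t,\qquad\text{where}\quad\rho_t=\prod_{0\le\tau<t,\ \tau\equiv t\ (\mathrm{mod}\ s)}q_\tau .
\]
Empty products equal one. Let $B_t$ be given by Lemma~\ref{lem:sketch} with $\varepsilon=m^{-3}$ and rank $\rho_t$.

\emph{Merging the arguments of $U_i$.}
For a residue $\sigma$ modulo $s$ and $0\le t\le T$, let $H^t_\sigma$ be the Euclidean tensor product of the spaces
$\R^{q_\tau}$ with $\tau<t$ and $\tau\equiv\sigma$. An empty tensor product is $\R$. The vector $\phi_t$
of~\eqref{eq:path} is multilinear in $\phi_0,z_0,\dots,z_{t-1}$. It therefore extends uniquely to a multilinear function
$\phi_t(\phi_0;\zeta_0,\dots,\zeta_{s-1})$ of $\phi_0$ and $\zeta_\sigma\in H^t_\sigma$. We claim that
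\begin{equation}\label{eq:merged}
 |\phi_t(\phi_0;\zeta_0,\dots,\zeta_{s-1})|\le|\phi_0|\prod_\sigma|\zeta_\sigma| .
\end{equation}
This is clear for $t=0$. To pass from $t$ to $t+1$, let $\sigma\equiv t$. Then $H_\sigma^{t+1}=H_\sigma^t\otimes\R^{q_t}$
with $\dim H^t_\sigma=\rho_t$, and the other spaces do not change. The singular value decomposition writes
$\zeta_\sigma=\sum_l\eta_l\otimes u_l$ with at most $\rho_t$ terms, orthonormal $u_l$, and
$\sum_l|\eta_l|^2=|\zeta_\sigma|^2$. By linearity, $\phi_{t+1}$ equals $B_t(X)$ or $B_t(X^\top)$, where
\[
 X=\sum_l\phi_t(\phi_0;\zeta_0,\dots,\eta_l,\dots,\zeta_{s-1})\,u_l^\top
\]
and $\eta_l$ takes the place of $\zeta_\sigma$. This matrix has rank at most $\rho_t$, so $|\phi_{t+1}|\le|X|_F$. By
orthonormality and the induction hypothesis, $|X|_F\le|\phi_0|\prod_{\sigma'}|\zeta_{\sigma'}|$. This
proves~\eqref{eq:merged}.

\emph{Merging the arguments of $M_j$.}
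Let $\widetilde E_\sigma$ be the Euclidean tensor product of the spaces $E_t$ with $t<T$ and $t\equiv\sigma$. Its elements
are functions $Y_\sigma$ from $\prod_{t<T,\,t\equiv\sigma}\J_t$ to $H^T_\sigma$. The map~\eqref{eq:M} extends to an
$(s+1)$-linear map $\widetilde M_j$ on $\widetilde E_0\times\dots\times\widetilde E_{s-1}\times E_T$. By~\eqref{eq:merged},
the summand indexed by $(i,J)$ has norm at most
\[
 |y_T(J)|\prod_\sigma\bigl|Y_\sigma\bigl((J^{i,t})_{t<T,\,t\equiv\sigma}\bigr)\bigr| .
\]
Distinct words in $\mathcal K_{j,i}$ still give distinct tuples of arguments. The two applications of the Cauchy--Schwarz
inequality in Step~2 therefore give $|\widetilde M_j(Y_0,\dots,Y_{s-1},y_T)|\le|y_T|\prod_\sigma|Y_\sigma|$.

Now take the vectors $y_t$ of Step~3, and let $Y_\sigma$ be the tensor product of those with $t<T$ and $t\equiv\sigma$. The
$Y_\sigma$ are unit vectors, and $\widetilde M_j(Y_0,\dots,Y_{s-1},y_T)=M_j(y_0,\dots,y_T)$. Step~3 used the sketches only
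through~\eqref{eq:sketch}, so its estimate of this value remains valid. Since $s\le T$, Lemma~\ref{lem:exact} applies with
$p=s+1$.

\emph{The dimension.}
Let $\beta=2^{1/b}$. The choice of $s$ gives $\beta^{-s}\le1/(5b)\le(\beta-1)/(\beta+1)$, and hence
$1/(1-\beta^{-s})\le(\beta+1)/2$. Put $A=\log q+14\log m/(\beta-1)$. Then $\log q_t\le A\beta^t$ by induction, since
\[
 \log q_{t+1}\le7\log m+\frac{A\beta^t}{1-\beta^{-s}}
 \le A\beta^t\,\frac{\beta-1}2+A\beta^t\,\frac{\beta+1}2=A\beta^{t+1}.
\]
In particular, $\log q_T\le Am^{1/b}$. If $t$ is the largest index below $T$ with residue $\sigma$, then
$\dim H^T_\sigma=\rho_tq_t\le q_T$. Thus $E_T$ and each $\widetilde E_\sigma$ have dimension at most $m^mq_T$. The code has
dimension $d'\le(s+3)m^mq_T$, which proves~\eqref{eq:stage}.

Finally, compose $b$ such codes, starting from $q=1$. The result is an $(m^b,1,d'',r)$-code with
\[
 \log d''\le C_b\,m\log m\sum_{l=0}^{b-1}m^{l/b}\le b\,C_b\,m^{2-1/b}\log m\le m^2
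\]
once $m$ is large. Given a large $d$, let $m$ be the largest power of two with $m^2\le\log d$. Then $d''\le d$ and
$m^b\ge2^{-b}(\log d)^{b/2}$. \qed

\subsection{The proof of Proposition~\ref{prop:dual}}\label{app:dual}
Suppose that $M=\norm f_{\sigma,*}$ is finite. Then $\varphi_\sigma*\nu\mapsto\int f\,\mathrm d\nu$ is a well-defined linear
functional of norm at most $M$ on a subspace of $L^1(\R^d)$. By the Hahn--Banach theorem, it is represented by a function
$g$ with $\norm g_\infty\le M$. Taking $\nu=\delta_w-\delta_0$ shows that $f=c_0+g*\varphi_\sigma$ for a constant $c_0$, so
$f$ is real analytic.

Now let $f(w)=\cos|w|$. Along each line it is entire of exponential type at most one, so $f\in\F_d$ by the argument of
Appendix~\ref{app:smooth}. We may assume that $M$ is finite. Since $|f-c_0|\le M$ and $f$ takes the values $\pm1$, we have
$M\ge1$. For $t>-\sigma^2$, define
\[
 \Lambda(t)=c_0+\int g(w)\,\varphi_{\sqrt{\sigma^2+t}}(w)\,\mathrm dw .
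\]
This function is real analytic, and $|\Lambda(t)-\Lambda(0)|\le2M$. For $t\ge0$ it equals $\E\cos(\sqrt t\,|\xi|)$ with
$\xi\sim\mathcal N(0,I_d)$, which is an entire function of $t$. The two functions therefore agree for all $t>-\sigma^2$.
Letting $t$ decrease to $-\sigma^2$ gives
\[
 2M\ge\E\cosh(\sigma|\xi|)-1\ge\frac{\sigma^2d}2 .
\]
Together with $M\ge1$, this yields $M^2\ge\sigma^2d/4$. \qed

\end{document}
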